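# Ellipsoidal Certificates in Noisy Zeroth-Order Convex–Concave Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex–concave saddle-point problems can be solved at rate $n^{-1/2}$ from $n$ noisy gradients. When only noisy payoff values are available, the best general guarantees come from self-play between adversarial bandit algorithms. They lose logarithmic factors in the accuracy and grow like the fifth power of the dimension. We propose Certified-Newton, an algorithm for any bounded convex–concave payoff on a product of two convex bodies in $\mathbb R^d$. With probability $1-\delta$ it finds a point of duality gap at most $\varepsilon$ after
$$O\!\left(d^3\min\{d,\log(d/\varepsilon)\}\,\log^2(d)\,\log(d/\delta)\,\varepsilon^{-2}\right)$$
noisy evaluations. No Lipschitz or smoothness condition is needed. In every fixed dimension, the minimax query complexity is therefore $\Theta(\varepsilon^{-2}\log(1/\delta))$ and the minimax expected gap is $\Theta(n^{-1/2})$. In growing dimension the bound is $\widetilde O(d^3/\varepsilon^2)$.

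## 1 Introduction

Saddle-point problems underlie learning in zero-sum games, robust training and constrained optimization. With noisy gradients, stochastic mirror descent reaches duality gap $O(n^{-1/2})$ (Nemirovski et al., 2009). A simulator or an experiment, however, often returns only one noisy payoff for each pair of strategies. To our knowledge, the exact rate under this feedback has been unknown even when each player controls a single real number.

Methods that estimate gradients by smoothing need order $\varepsilon^{-4}$ queries on nonsmooth payoffs. Self-play between adversarial bandit algorithms improves the exponent to two, but keeps a power of $\log(1/\varepsilon)$ and a factor $d^5$. The sharper methods for noisy convex minimization do not transfer directly, because they move their queries towards near-optimal points. Consider $f(x,y)=(1+xy)/2$ on $[-1,1]^2$. On the points of gap at most $\varepsilon$, this payoff varies by only $O(\varepsilon^2)$. An efficient method must keep querying bad strategies, and must control deviations far from its own iterates.

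We address both needs with an inductive guarantee that we call an ellipsoidal certificate. It says that a point is nearly unexploitable, that distant deviations do strictly worse, and that the same holds for small symmetric mixtures around the point. One phase of a Newton method turns a certificate into another of the same form and twice the accuracy.

The paper makes three contributions.

- *The exact rate in every fixed dimension.* Our upper bound matches the lower bound $\Omega(\varepsilon^{-2}\log(1/\delta))$. A variant attains expected gap $O(n^{-1/2})$.
- *Cubic dependence on the dimension.* The same algorithm uses $\widetilde O(d^3/\varepsilon^2)$ queries on every pair of convex bodies, and queries only feasible points.
- *A guarantee that does not degrade across phases.* The constants of the certificate are the same at every accuracy, so the total cost is dominated by the last phase.

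## 2 Related Works

One-point gradient estimates (Flaxman et al., 2005) were applied to saddle-point problems by Beznosikov et al. (2021), with complexity of order $\varepsilon^{-4}$ in the Lipschitz case. Bravo et al. (2018) study bandit learning in concave games and obtain rates under strong monotonicity. Dorn et al. (2026) study lower bounds for gradient-free saddle-point methods.

The exponent two follows from adversarial bandit convex optimization, because the gap of the average play is at most the sum of the two average regrets. Bubeck et al. (2021) prove regret $\widetilde O(d^{9.5}\sqrt n)$, Fokkema et al. (2024) prove $\widetilde O(d^{3.5}\sqrt n)$, and Lattimore (2020) proves $O(d^{2.5}\sqrt n\log n)$ non-constructively. Granting that the last bound carries over to noisy self-play, it gives $O(d^5\varepsilon^{-2}\log^2(d/\varepsilon))$ queries. This is the best earlier bound we know of.

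More is known for minimization, where $f$ does not depend on $y$. Following Agarwal et al. (2013), Carpentier (2024) obtained $\widetilde O(d^4/\varepsilon^2)$. Newton methods reach $\widetilde O(d^3/\varepsilon^2)$ in the unconstrained case or under favourable geometry (Lattimore and György, 2023; Fokkema et al., 2024). A recent preprint (arXiv:2612.49284) reports an exponent below three. The lower bound $\Omega(d^2/\varepsilon^2)$ of Shamir (2013) applies to our problem as well. Carpentier et al. (2026) draw attention to the logarithmic gap in the accuracy and close it for minimization in one dimension.

We use several ideas from this literature. Running the online Newton step (Hazan et al., 2007) on estimated quadratic models is due to Lattimore and György (2023) and Fokkema et al. (2024). Extending a regret bound beyond a focus region by convexity comes from Bubeck et al. (2021). Accuracy certificates for first-order methods were developed by Nemirovski et al. (2010), and geometric phases remove a logarithm in Hazan and Kale (2014).

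## 3 Setup and Notations

Let $\mathcal X,\mathcal Y\subset\mathbb R^d$ be known compact convex sets with nonempty interior, and let $K=\mathcal X\times\mathcal Y$. We take $d\ge2$. Smaller or unequal dimensions are handled by adding dummy coordinates.

The unknown payoff $f:K\to[0,1]$ is convex in $x$ and concave in $y$. A query at $z\in K$ returns $f(z)+\nu$. Conditionally on the past and on $z$, the noise satisfies $\mathbb E e^{s\nu}\le e^{s^2/2}$ for all real $s$.

For $z=(z_x,z_y)$ and $u=(u_x,u_y)$ in $K$, define
$$\Phi(z,u)=f(z_x,u_y)-f(u_x,z_y),\qquad \operatorname{gap}(z)=\sup_{u\in K}\Phi(z,u).$$
The function $\Phi$ is convex in $z$, concave in $u$, and satisfies $\Phi(z,u)=-\Phi(u,z)$. When $z\pm v\in K$, put
$$\Phi_v(z,u)=\tfrac12\Phi(z+v,u)+\tfrac12\Phi(z-v,u).$$
Convexity gives $\Phi_v\ge\Phi$. In particular $\Phi_v(z,z)\ge0$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|v\|_A^2=v^\top Av$. Logarithms are natural unless a base is shown.

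## 4 Background material

**Smoothing over a ball.** Throughout, $Z$ is uniform on the unit ball $\mathbb B\subset\mathbb R^d$ and $U$ is uniform on the unit sphere. We have $\mathbb EUU^\top=I/d$, $\mathbb EZZ^\top=I/(d+2)$, and $\mathbb P(|Z_1|>s)\le2e^{-ds^2/2}$ (Ball, 1997). For Lipschitz $\varphi$, the divergence theorem gives
$$g(\varphi):=\mathbb E\nabla\varphi(Z)=d\,\mathbb E[\varphi(U)U],\qquad G(\varphi):=\mathbb E[\nabla\varphi(Z)Z^\top]=d\,\mathbb E[\varphi(U)UU^\top]-\mathbb E\varphi(Z)\,I.\tag{1}$$

**Standard tools.** By John's theorem, a convex body in $\mathbb R^d$ contains an ellipsoid whose $d$-fold dilation about its centre contains the body. The Golden–Thompson inequality states that $\operatorname{tr}e^{M+N}\le\operatorname{tr}(e^Me^N)$ for symmetric $M,N$. By Ville's inequality, a nonnegative supermartingale started at $s_0$ ever reaches $s_0/\delta$ with probability at most $\delta$.

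## 5 Certified-Newton

We describe a generic Newton-like step, and then the algorithm built from it. Table 1 lists the parameters.

**Table 1: Parameters for accuracy $\varepsilon\in(0,1)$ and confidence $\delta\in(0,1)$.**

| Role | Value |
|---|---|
| Fixed constants | $a=10^{-3}$, $\ \beta=1/50$, $\ c=a/40$ |
| Curvature budget | $D=C_1d\log d$ |
| Tolerances | $\zeta=\varepsilon/(1000D)$, $\ \iota=\zeta/(64d^3)$ |
| Tilt | $\gamma=\max\{1,\sqrt{d/(2\log(16D/\iota))}\}$ |
| Radii | $\sigma=\gamma/D$, $\ r_0=\sigma/(4d)$, $\ r=\beta r_0/4$ |
| Phases | $J=\lceil\log_2(2/\varepsilon)\rceil$, $\ W_j=2^ja/2$, $\ \delta_j=2^{j-J}\delta$, $\ \Lambda_j=\log(12d/\delta_j)$ |
| Steps | $m_j=7DW_j/4$, $\ n_j=\lceil C_2\Lambda_j(dm_j/\gamma)^2\rceil$, $\ \eta^{(j)}=m_j/n_j$, $\ \eta^\circ=\iota/D$ |

We have $1\le\gamma\le\sqrt d$ and $1/r\le800dD$. Hence a sufficiently large absolute constant $C_1$ ensures
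$$m_j\ge1,\qquad r\le a/(4d),\qquad 256\,d\log(2/r^2)\le cD.\tag{2}$$
The absolute constant $C_2\ge4$ is fixed in Lemma 3.

### 5.1 Generic Newton-like step

A *state* is a pair $(\mu,A)$, where $\mu\in\mathbb R^{2d}$ and $A=\operatorname{diag}(A_x,A_y)\succ0$. A vector $\hat g$ and a symmetric block-diagonal matrix $\hat G$ define the *model*
$$\hat q(u)=\gamma^{-1}\langle\hat g,p\rangle+p^\top\hat Gp,\qquad p=A^{1/2}(u-\mu).$$
A step of size $\eta$ moves to
$$A^+=A+\eta A^{1/2}\hat GA^{1/2},\qquad \mu^+=\mu-\frac{\eta}{2\gamma}(A^+)^{-1}A^{1/2}\hat g.$$
If $A^+\succ0$, completing the square shows that for all $u$,
$$-\eta\hat q(u)=\|u-\mu\|_A^2-\|u-\mu^+\|_{A^+}^2+\frac{\eta^2}{4\gamma^2}\|A^{1/2}\hat g\|^2_{(A^+)^{-1}}.\tag{3}$$

### 5.2 The Certified-Newton algorithm

#### 5.2.1 Local coordinates

Put $x(w)=\mu_x+\sigma A_x^{-1/2}w$ and $L_x=\{w:x(w)\in\mathcal X\}$. Define $y(w)$ and $L_y$ in the same way. The state is *safe* if
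$$\mathbb E\operatorname{dist}(4Z,L)\le\iota\qquad\text{for both }L=L_x\text{ and }L=L_y.$$
In each player's coordinates, write $\bar w=w$ if both $2w$ and $-2w$ lie in $L$, and $\bar w=0$ otherwise.

#### 5.2.2 Query steps

At a safe state, make three queries, each with fresh independent draws of the ball and sphere variables. Call the answers
$$O_0\ \text{ at }(x(\bar Z),y(\bar Z')),\qquad O_1\ \text{ at }(x(\bar U),y(\bar Z')),\qquad O_2\ \text{ at }(x(\bar Z),y(\bar U')).$$
These points lie in $K$, by Lemma 4 in Appendix B. Take a step with
$$\hat g=(dO_1U,\,-dO_2U'),\qquad \hat G=\operatorname{diag}\big(dO_1UU^\top-O_0I,\ O_0I-dO_2U'U'^\top\big)+\zeta I.$$

#### 5.2.3 Repair steps

At an unsafe state, choose a player whose set $L$ violates the condition, and let $\ell(w)=\operatorname{dist}(4w,L)$. Take a step of size $\eta^\circ$ with $(\hat g,\hat G)=(g(\ell)/4,\,G(\ell)/16)$ in that player's block and zero in the other. This uses no queries.

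#### 5.2.4 Averaging and restarting

> **Algorithm 1: Certified-Newton**
>
> 1. Let $z$ be the pair of centres of John ellipsoids of $\mathcal X$ and $\mathcal Y$. Choose $A$ so that each ellipsoid is a ball of radius $a/(4d)$ in the norm of its block.
> 2. For each phase $j=0,\dots,J-1$:
>    - Start from $(\mu_0,A_0)=(z,A)$.
>    - At a safe state take a query step of size $\eta^{(j)}$. Otherwise take a repair step. Continue until $n_j$ query steps have been taken, and call the final state $(\mu_\tau,A_\tau)$.
>    - If some $A_t$ is not positive definite, or the phase takes more than $(2D/\iota)^2$ repair steps, abort and return $z$.
>    - Set $z\leftarrow\frac18z+\frac7{8n_j}\sum_{\text{query steps }t}\mu_t$ and $A\leftarrow\beta^2A_\tau$.
> 3. Return $z$.

## 6 Theoretical analysis

We first analyse one step, then one phase, and finally the whole algorithm. Full proofs are in the appendix.

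### 6.1 Theoretical analysis framework

**Definition 1 (Ellipsoidal certificate).** A state $(z,A)$ is a *certificate of strength* $W>0$ if, for every $v$ with $\|v\|_A\le r$, we have $z\pm v\in K$ and
$$W\,\Phi_v(z,u)\le a-\|u-z\|_A\qquad\text{for all }u\in K.$$

Taking $v=0$ gives $\operatorname{gap}(z)\le a/W$. The negative term will pay for the initial distance in the next phase. The shifts $v$ will limit how much the ellipsoid can shrink in that phase. The points $z\pm v$ may each have a large gap, as in the bilinear example, since only their mixture is controlled.

### 6.2 Analysis of one step

**Lemma 1 (Quadratic lower bound).** Let $\varphi:\mathbb R^d\to\mathbb R$ be convex and $\kappa$-Lipschitz. Then $|g(\varphi)|\le\kappa$ and $0\preceq G(\varphi)\preceq\kappa I$. For every $|p|\le1$,
$$\frac{\mathbb E\varphi(Z)-\varphi(p/\sigma)}{D}\le-\frac{\langle g(\varphi),p\rangle}{\gamma}-p^\top G(\varphi)p+\frac2D\operatorname{tr}G(\varphi)+\frac{\kappa\iota}{8D}.$$

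**Intuition.** Curvature measured on the unit ball gives a quadratic lower bound on the much larger ball of radius $1/\sigma$. The price is a trace term, and these terms sum to a log-determinant.

Let $g,G,q$ be the conditional expectations of $\hat g,\hat G,\hat q$ given the history before a step. In a repair step they equal $\hat g,\hat G,\hat q$.

**Lemma 2 (One step).** Every step has $0\preceq G\preceq2I$. Let $u\in K$ satisfy $\|u-\mu\|_A\le1$.

(i) In a query step, every $v$ with $\|v\|_A\le r_0$ satisfies $\mu\pm v\in K$ and
$$\Phi_v(\mu,u)/D\le-q(u)+(2/D)\operatorname{tr}G+6\zeta.$$

(ii) In a repair step, $|g|\le1$ and
$$\iota/(2D)\le-q(u)+(32/D)\operatorname{tr}G.$$

### 6.3 Analysis of one phase

Fix a phase $j$, started from $(z,A_0)$, and condition on the history before it. Write $W,\Lambda,m,n,\eta$ for its parameters. Let $\eta_t\in\{\eta,\eta^\circ\}$ be the size of step $t$. Define
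$$B_t=A_0+\sum_{s<t}\eta_sA_s^{1/2}G_sA_s^{1/2},\qquad N_t(u)=\sum_{s<t}\eta_s\big(\hat q_s(u)-q_s(u)\big).$$
By Lemma 2, $B_t$ is nondecreasing. The quadratic part of $N_t$ has matrix $A_t-B_t$. Call a time $s$ *regular* if $A_s\preceq2B_s$ and $\|z-\mu_s\|_{A_s}\le1/2$.

**Lemma 3 (Concentration).** If $C_2$ is a large enough absolute constant, the following holds with probability at least $1-\delta_j$. For every $t$ such that all $s<t$ are regular,
$$|N_t(u)|\le c\,(1+\|u-z\|_{B_t}^2)\quad\text{for all }u\in\mathbb R^{2d},\qquad \sum_{\text{query steps }s<t}\frac{\eta^2|\hat g_s|^2}{\gamma^2}\le c.$$

**Theorem 1 (Certificate doubling).** Suppose phase $j$ starts from a certificate of strength $W_j$. With probability at least $1-\delta_j$, it does not abort and it returns a certificate of strength $2W_j$.

*Proof sketch.* Summing Lemma 2 gives a regret bound on an ellipsoid around $z$. Testing this bound at $z$ and at $z\pm v$ shows that the iterates stay near $z$ and that $B_t\preceq r^{-2}A_0$. The log-determinant therefore grows by $O(d\log d)$, whatever the accuracy. A quarter of the old certificate cancels the initial distance term, and concavity extends the bound to all of $K$. See Appendix D.

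### 6.4 Main convergence results

**Theorem 2 (Query complexity).** Certified-Newton makes at most
$$C\,d^3\min\{d,\log(d/\varepsilon)\}\,\log^2(d)\,\log(d/\delta)\,\varepsilon^{-2}$$
queries, where $C$ is an absolute constant. With probability at least $1-\delta$, its output has gap at most $\varepsilon$.

**Theorem 3 (Minimax rate).**

(i) For every $\varepsilon\in(0,1)$, some algorithm attains $\mathbb E\operatorname{gap}\le\varepsilon$ with $O(d^3\min\{d,\log(d/\varepsilon)\}\log^3(d)\,\varepsilon^{-2})$ queries. In particular, $n$ queries suffice for expected gap $O(d^2\log^{3/2}(d)/\sqrt n)$.

(ii) Let the noise be standard Gaussian, and let $\mathcal X,\mathcal Y$ be arbitrary. For $\varepsilon\le1/3$, any $n$-query algorithm that attains gap at most $\varepsilon$ with probability $1-\delta$ on every payoff has $n\ge\frac2{9\varepsilon^2}\log\frac1{4\delta}$. Every $n$-query algorithm has expected gap at least $1/(20\sqrt n)$ on some payoff.

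Part (ii) is the usual two-point bound, included to show that the upper bounds are tight for fixed $d$.

**Remark 1 (Comparison with self-play).** An adversarial bandit algorithm must handle comparators that leave its focus region and later become good. Here the antisymmetry of $\Phi$ gives $\Phi(\mu_t,z)\ge-a/W$ at every query step, and this keeps $z$ inside the joint focus region. The argument uses both players at once and gives no adversarial regret bound.

**Remark 2 (Uncoupled play).** Apart from the abort test, each block is updated from that player's own set, its own random directions and the observed payoffs. The two players need only share a schedule.

## 7 Conclusion

In every fixed dimension, noisy payoff values suffice to solve convex–concave games at the rate $n^{-1/2}$, with no logarithmic loss. The same algorithm needs $\widetilde O(d^3/\varepsilon^2)$ queries in general.

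Our results count queries only. The repair steps involve integrals determined by the known sets, and we have not analysed the cost of approximating them. The absolute constants are large, and we report no experiments. The optimal power of $d$ remains open.

## A Outline

Appendix B proves Lemma 1 and a lemma on safe states. Appendix C proves Lemmas 2 and 3. Appendix D proves Theorem 1, and Appendix E proves Theorems 2 and 3.

## B Supporting Lemmas

### Proof of Lemma 1

**The matrix.** By (1), $G(\varphi)$ is symmetric. The norm bounds follow from $|\nabla\varphi|\le\kappa$ and $|Z|\le1$. Fix a unit vector $e$. On each chord of $\mathbb B$ parallel to $e$, the derivative $\partial_e\varphi$ is nondecreasing and $\langle e,Z\rangle$ is symmetric. Hence $e^\top G(\varphi)e=\mathbb E[\partial_e\varphi(Z)\langle e,Z\rangle]\ge0$.

**A random convex combination.** Let $w=p/\sigma$. Let $\theta$ be $\gamma\langle p,Z\rangle$ clipped to $[-1,1]$, and let $s=(1+\theta)/2$. Then $s\in[0,1]$ and $\mathbb Es=1/2$. By convexity, almost surely
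$$s\varphi(w)+(1-s)\varphi(0)\ge\varphi(sw)\ge\varphi(Z)+\langle\nabla\varphi(Z),sw-Z\rangle.$$
Take expectations, multiply by two, and use $\varphi(0)\le\mathbb E\varphi(Z)$. This gives
$$\varphi(w)\ge\mathbb E\varphi(Z)+\langle g(\varphi),w\rangle+\mathbb E[\theta\langle\nabla\varphi(Z),w\rangle]-2\operatorname{tr}G(\varphi).$$

**Removing the clipping.** Clipping never occurs if $\gamma=1$. Otherwise it has probability at most $2e^{-d/(2\gamma^2)}=\iota/(8D)$. It changes the value by at most $\gamma$, and $|\langle\nabla\varphi,w\rangle|\le\kappa/\sigma$. Thus
$$\mathbb E[\theta\langle\nabla\varphi(Z),w\rangle]\ge\frac\gamma\sigma\Big(p^\top G(\varphi)p-\frac{\kappa\iota}{8D}\Big).$$
Substitute this above and divide by $D=\gamma/\sigma$. ∎

**Lemma 4 (Safe states).** Let $L$ be closed and convex, with $\mathbb E\operatorname{dist}(4Z,L)\le\iota$. Then:

(i) $\mathbb B/d\subset L$.

(ii) $\mathbb P(\bar U\ne U)$ and $\mathbb P(\bar Z\ne Z)$ are at most $16d\iota$.

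(iii) For every bounded convex $\varphi$ on $L$ and every $|b|\le1/(4d)$, we have $\frac12\varphi(b)+\frac12\varphi(-b)\le\mathbb E\varphi(\bar Z)$.

*Proof.* (i) Otherwise $L\subset\{w:\langle e,w\rangle\le1/d\}$ for some unit vector $e$. Since $\mathbb E|Z_1|\ge\mathbb EZ_1^2=1/(d+2)$, this would give
$$\mathbb E\operatorname{dist}(4Z,L)\ge\mathbb E[(4Z_1-1/d)\mathbf 1\{Z_1>0\}]\ge\frac2{d+2}-\frac1{2d}\ge\frac1{2d}>\iota.$$

(ii) Suppose that $s\ge3$ and $sU+h\in L$ for some $|h|\le1/(2d)$. Then, by (i),
$$2U=\frac2s(sU+h)+\Big(1-\frac2s\Big)\frac{-2h}{s-2}\in L.$$
So $2U\notin L$ implies $\operatorname{dist}(sU,L)\ge1/(2d)$ for all $s\ge3$.

Write $Z=|Z|U$ with independent factors. Since $\mathbb P(|Z|\ge3/4)\ge1/4$, we get $\mathbb P(2U\notin L)\le8d\iota$. The same bound holds for $-U$. Finally, $\pm2U\in L$ implies $\pm2Z\in L$.

(iii) The vector $\bar Z$ is symmetric and has norm at most one. By (ii), its covariance satisfies
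$$\Sigma\succeq\Big(\frac1{d+2}-16d\iota\Big)I\succeq\frac I{4d}.$$
Hence $|\Sigma^{-1}b|\le1$, and $1\pm\langle\Sigma^{-1}b,\bar Z\rangle$ are probability densities with respect to the law of $\bar Z$. Under them, $\bar Z$ has mean $\pm b$. Apply Jensen's inequality under each density and average. ∎

## C Technical Lemmas

### Proof of Lemma 2

**Query steps: extending the losses.** Define the convex functions
$$\varphi(w)=\mathbb Ef(x(w),y(\bar Z'))\ \text{ on }L_x,\qquad\psi(w)=-\mathbb Ef(x(\bar Z),y(w))\ \text{ on }L_y.$$
The first blocks of $g$ and $G$ are
$$g_x=d\,\mathbb E[\varphi(\bar U)U],\qquad G_x=d\,\mathbb E[\varphi(\bar U)UU^\top]-\mathbb E\varphi(\bar Z)I+\zeta I.$$
The second blocks are given by the same formulas with $\psi$. Since $\varphi\in[0,1]$ and $\psi\in[-1,0]$, we have $G\preceq2I$.

By Lemma 4(i), each point of $L_x/2$ is the centre of a ball of radius $1/(2d)$ inside $L_x$. So the subgradients of $\varphi$ on $L_x/2$ have norm at most $2d$. Let $\tilde\varphi$ be the supremum of the corresponding tangent planes. It is convex and $2d$-Lipschitz on $\mathbb R^d$. It equals $\varphi$ on $L_x/2$ and is at most $\varphi$ on $L_x$.

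For $|w|\le1$ we have $|\varphi(\bar w)-\tilde\varphi(w)|\le2d\,\mathbf 1\{\bar w\ne w\}$. By Lemma 4(ii), the expectation of this difference is at most $32d^2\iota=\zeta/(2d)$, both for $w=U$ and for $w=Z$. Comparing with (1),
$$|g_x-g(\tilde\varphi)|\le\zeta/2,\qquad G(\tilde\varphi)\preceq G_x\preceq G(\tilde\varphi)+2\zeta I.$$
In particular $G_x\succeq0$.

**Query steps: one player.** Write $A^{1/2}(u-\mu)=(p_x,p_y)$, so that $u_x=x(p_x/\sigma)$. Apply Lemma 1 to $\tilde\varphi$. Its last term is at most $\zeta/4$. Replacing $\mathbb E\tilde\varphi(Z)$, $g(\tilde\varphi)$ and $G(\tilde\varphi)$ by $\mathbb E\varphi(\bar Z)$, $g_x$ and $G_x$ costs at most $\zeta/4$, $\zeta/2$ and $2\zeta$ respectively. Therefore
$$\frac{\mathbb E\varphi(\bar Z)-\varphi(p_x/\sigma)}D\le-\frac{\langle g_x,p_x\rangle}\gamma-p_x^\top G_xp_x+\frac2D\operatorname{tr}G_x+3\zeta.$$
The same argument gives $G_y\succeq0$ and the corresponding inequality for $\psi$.

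**Query steps: both players.** Add the two inequalities, and note that $\mathbb E\varphi(\bar Z)+\mathbb E\psi(\bar Z')=0$. If $\|v\|_A\le r_0$, each block of $v$ has length at most $1/(4d)$ in local coordinates. Thus $\mu\pm v\in K$. Lemma 4(iii), applied to $f(x(\cdot),u_y)$ and to $-f(u_x,y(\cdot))$, gives
$$\Phi_v(\mu,u)\le-\psi(p_y/\sigma)-\varphi(p_x/\sigma).$$
This proves (i).

**Repair steps.** Suppose the first player is repaired; the other case is identical. The function $\ell$ is convex and $4$-Lipschitz, so $|g|\le1$ and $0\preceq G\preceq I/4$. Moreover $\mathbb E\ell(Z)>\iota$ and $\ell(p_x/(4\sigma))=0$. Lemma 1, applied at $p_x/4$, gives
$$\frac\iota D\le-q(u)+\frac{32}D\operatorname{tr}G+\frac\iota{2D}.$$
This proves (ii). ∎

### Proof of Lemma 3

We use the trace-exponential method of Ahlswede and Winter (2002) in moving coordinates. From Table 1, $m\ge1$ and $\gamma^2\le d$, we have
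$$\frac{n\eta^2d^2}{\gamma^2}\le\frac1{C_2\Lambda},\qquad\eta\le\frac1{C_2\Lambda d},\qquad n\ge\Lambda.\tag{4}$$

**Matrix form.** Let $\xi=(1,B_t^{1/2}(u-z))\in\mathbb R^{2d+1}$, and write $N_t(u)=\xi^\top M_t\xi$ with $M_t$ symmetric. The first claim follows from $\|M_t\|\le c$.

Define $S_t$ by $(1,A_t^{1/2}(u-\mu_t))=S_t\xi$. At a regular time, $\|S_t\|^2\le1+\frac14+2\le4$. Put
$$\hat Q_t=\begin{pmatrix}0&\hat g_t^\top/(2\gamma)\\ \hat g_t/(2\gamma)&\hat G_t\end{pmatrix},\qquad V_t=\operatorname{diag}(1,B_t^{1/2}B_{t+1}^{-1/2}),$$
and let $Q_t$ be the conditional expectation of $\hat Q_t$. Then
$$M_{t+1}=V_t^\top\big(M_t+\eta_tS_t^\top(\hat Q_t-Q_t)S_t\big)V_t.$$
Since $\|V_t\|\le1$, the map $M\mapsto V_t^\top MV_t$ increases no singular value. It therefore does not increase $\operatorname{tr}\cosh(\lambda M)$.

**One query.** In a repair step, $\hat Q_t=Q_t$. In a query step, $\hat Q_t-Q_t$ is a sum of three successive martingale differences $O\Gamma-\mathbb E[O\Gamma]$, one for each query. The matrices $\Gamma$ are as follows.

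- For $O_0$, $\Gamma=\operatorname{diag}(0,-I,I)$.
- For $O_1$, $\Gamma=d\big(UU^\top+(e_0U^\top+Ue_0^\top)/(2\gamma)\big)$. Here $e_0$ is the first basis vector and $U$ is placed in its player's block.
- For $O_2$, $\Gamma$ is the negative of the same expression with $U'$.

In each case $\|\Gamma\|\le2d$. Terms that are odd in $U$ have mean zero, so
$$\|\mathbb E\Gamma^2\|\le\max\{d^2/(4\gamma^2),\,5d/4\}\le2d^2/\gamma^2.$$

Let $\Delta=S_t^\top(O\Gamma-\mathbb E[O\Gamma])S_t$. Given the random draws of the query, $O$ has mean in $[0,1]$. Hence $\|\mathbb E[O\Gamma]\|\le2d$ and $(\mathbb E[O\Gamma])^2\preceq\mathbb E\Gamma^2$. It follows that
$$\|\Delta\|\le8d(|O|+1),\qquad\Delta^2\preceq8S_t^\top(O^2\Gamma^2+\mathbb E\Gamma^2)S_t.$$
Given the same draws, sub-Gaussianity bounds $\mathbb E[(1+O^2)e^{|O|+1}]$ by an absolute constant. Using $e^x\le1+x+x^2e^{|x|}/2$, we obtain an absolute constant $C_0$ such that
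$$\mathbb Ee^{\theta\Delta}\preceq\exp(C_0\theta^2d^2/\gamma^2)\,I\qquad\text{for }|\theta|\le1/(8d).$$

**The supermartingale.** Let $\lambda=2\Lambda/c$. By (4), $\lambda\eta\le1/(8d)$ when $C_2\ge16/c$. Let $k_t\le3n$ count the queries made before time $t$. By the Golden–Thompson inequality, the process
$$\operatorname{tr}\cosh(\lambda M_t)\,\exp(-C_0k_t\lambda^2\eta^2d^2/\gamma^2),$$
stopped at the first irregular time or at the end of the phase, is a supermartingale. It starts at $2d+1$.

Apply Ville's inequality, and use $\operatorname{tr}\cosh(\lambda M)\ge e^{\lambda\|M\|}/2$ and $4(2d+1)\le12d$. With probability at least $1-\delta_j/2$, at all times up to and including the stopping time,
$$\|M_t\|\le\frac\Lambda\lambda+\frac{3C_0\lambda n\eta^2d^2}{\gamma^2}\le\frac c2+\frac{6C_0}{cC_2}.$$
This is at most $c$ when $C_2\ge12C_0/c^2$.

**The sum of squares.** Conditionally on the past, every answer satisfies $\mathbb Ee^{O^2/8}\le e^{1/4}\mathbb Ee^{\nu^2/4}\le e^{1/4}\sqrt2\le e$. By Markov's inequality, with probability at least $1-\delta_j/2$,
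$$\sum_{\text{query steps}}(O_1^2+O_2^2)\le8\big(2n+\log(2/\delta_j)\big)\le24n.$$
Since $|\hat g|^2=d^2(O_1^2+O_2^2)$, the second claim follows from (4) when $C_2\ge24/c$. ∎

## D Convergence of Certified-Newton in one phase

### Proof of Theorem 1

We work on the event of Lemma 3. Let $F_t=\{u\in K:\|u-z\|_{B_t}\le1/4\}$, and let $R_t$ count the repair steps before time $t$. We prove the following by induction on $t$.

- (a) $B_t/2\preceq A_t\preceq2B_t$.
- (b) For all $u\in F_t$ and all $v$ with $\|v\|_{B_t}\le r_0/2$,
$$\frac\eta D\sum_{\text{query steps }s<t}\Phi_v(\mu_s,u)+\Big(\frac\iota{2D}\Big)^2R_t\le\|u-z\|_{A_0}^2-\|u-\mu_t\|_{A_t}^2+\frac a8.$$
- (c) $\|z-\mu_t\|_{A_t}^2+(\iota/(2D))^2R_t\le2a$.
- (d) $B_t\preceq r^{-2}A_0$.

All four hold at $t=0$. Suppose they hold at every $s<t$. Those times are then regular, so Lemma 3 applies at $t$.

**Proof of (a).** Letting $u$ tend to infinity along rays in Lemma 3 gives $-cB_t\preceq A_t-B_t\preceq cB_t$. In particular $A_t\succ0$, so $\mu_t$ is defined.

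**Proof of (b).** For $s<t$ we have $A_s\preceq2B_t$. Hence $\|u-\mu_s\|_{A_s}\le\sqrt2/4+1/2<1$ and $\|v\|_{A_s}\le r_0$, and Lemma 2 applies at step $s$. Multiply it by $\eta_s$, sum over $s$, and use (3):
$$\frac\eta D\sum\Phi_v(\mu_s,u)+2\Big(\frac\iota{2D}\Big)^2R_t\le\|u-z\|_{A_0}^2-\|u-\mu_t\|_{A_t}^2+N_t(u)+\sum_{s<t}e_s+\frac{32}D\sum_{s<t}\eta_s\operatorname{tr}G_s+6\zeta m.$$
Here $e_s$ is the last term of (3). We bound the four error terms in turn.

- *Noise.* Since $u\in F_t$, Lemma 3 gives $N_t(u)\le2c$.
- *Second-order terms.* In a query step, $A_s\preceq2B_{s+1}\preceq4A_{s+1}$, so $e_s\le\eta^2|\hat g_s|^2/\gamma^2$. These terms sum to at most $c$. In a repair step, $A_s\preceq A_{s+1}$ and $|g_s|\le1$, so $e_s\le(\iota/(2D))^2$. We move these terms to the left-hand side.
- *Traces.* Since $\eta_s\le1/4$, we have $0\preceq B_{s+1}-B_s\preceq4\eta_sB_s\preceq B_s$. Using $x\le2\log(1+x)$ on $[0,1]$,
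$$\eta_s\operatorname{tr}G_s=\operatorname{tr}\big(A_s^{-1}(B_{s+1}-B_s)\big)\le2\operatorname{tr}\big(B_s^{-1}(B_{s+1}-B_s)\big)\le4\log\frac{\det B_{s+1}}{\det B_s}.$$
Also $B_t\preceq2B_{t-1}\preceq2r^{-2}A_0$. So the trace term is at most $256\,d\log(2/r^2)/D$, which is at most $c$ by (2).
- *Bias.* Since $j<J$, we have $W\le a/\varepsilon$. Hence $6\zeta m\le10.5a/1000\le c$.

The total is $5c=a/8$, which proves (b).

**Proof of (c).** At query steps $\mu_s\in K$. For $\|v\|_{A_0}\le r$, antisymmetry and the certificate give
$$\tfrac12\Phi(\mu_s,z+v)+\tfrac12\Phi(\mu_s,z-v)=-\Phi_v(z,\mu_s)\ge-a/W.\tag{5}$$
The weights $\eta/D$ in (b) sum to at most $7W/4$. Take $u=z$ and shift zero in (b), and use (5) with $v=0$. This gives (c), because $7a/4+a/8\le2a$.

**Proof of (d).** If (d) fails, some $v$ has $\|v\|_{B_t}=1/4$ and $\|v\|_{A_0}\le r$. The certificate gives $z\pm v\in K$, so $z\pm v\in F_t$. Apply (b) with shift zero at $u=z+v$ and at $u=z-v$, and average. By (5) and the parallelogram law,
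$$-7a/4\le r^2-\|v\|_{A_t}^2+a/8.$$
By (a), $\|v\|_{A_t}^2\ge1/32>2a+r^2$. This is a contradiction, and the induction is complete.

By (a) and (c), the phase ends at a finite time $\tau$ without aborting. Let $(z',A')$ be its output. We now show that this is a certificate.

**The bound inside $F_\tau$.** Fix $v$ with $\|v\|_{A'}\le r$, and put $v'=8v/7$. Then $\|v'\|_{B_\tau}\le2r/\beta=r_0/2$. Moreover,
$$z'\pm v=\frac18z+\frac7{8n}\sum_{\text{query steps }s}(\mu_s\pm v')\in K.$$
Define $H(u)=2W\Phi_v(z',u)$, which is concave, and $\rho(u)=\|u-\mu_\tau\|_{A_\tau}$. By convexity of $\Phi$ in its first argument,
$$H(u)\le\frac W4\Phi(z,u)+\frac\eta D\sum_{\text{query steps }s}\Phi_{v'}(\mu_s,u).$$
For $u\in F_\tau$ we have $\|u-z\|_{A_0}\le1/4$. The old certificate and (b) then give
$$H(u)\le\frac a4-\frac14\|u-z\|_{A_0}+\|u-z\|_{A_0}^2-\rho(u)^2+\frac a8\le\frac{3a}8-\rho(u)^2.\tag{6}$$
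Since $\rho^2\ge\beta\rho-\beta^2/4$ and $\beta^2\le a/2$, it follows that
$$H(u)\le a/2-\beta\rho(u).\tag{7}$$

**The bound outside $F_\tau$.** Let $u\in K\setminus F_\tau$. Put $s=4\|u-z\|_{B_\tau}>1$ and $u_1=z+(u-z)/s\in F_\tau$. By (a) and (c),
$$\rho(u_1)\ge\frac1{4\sqrt2}-\sqrt{2a}\ge0.13,\qquad\rho(u)\le\frac{\sqrt2\,s}4+\sqrt{2a}\le0.4s.$$
So (6) gives $H(u_1)\le-0.016$. The old certificate gives $H(z)\ge2W\Phi(z',z)\ge-2a$. By concavity,
$$H(u)\le sH(u_1)-(s-1)H(z)\le-0.014s\le-\beta\rho(u).$$
Thus (7) holds on all of $K$.

**Recentring.** Since $H(z')\ge0$, inequality (7) gives $\beta\rho(z')\le a/2$. By the triangle inequality, every $u\in K$ satisfies
$$2W\Phi_v(z',u)\le\frac a2-\beta\|u-z'\|_{A_\tau}+\beta\rho(z')\le a-\|u-z'\|_{A'}.$$
Hence $(z',A')$ is a certificate of strength $2W$. ∎

## E Convergence of Certified-Newton over all phases

### Proof of Theorem 2

**Initial step.** By John's theorem, the initial state satisfies $\|u-z\|_A\le\sqrt2a/4\le a/2$ for all $u\in K$. By (2), $z\pm v\in K$ whenever $\|v\|_A\le r$. Since $\Phi_v\le1$, this state is a certificate of strength $W_0=a/2$.

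**Inductive step.** Apply Theorem 1 to phases $0,\dots,J-1$. The failure probabilities sum to at most $\delta$. If no phase fails, the output has gap at most $a/W_J\le\varepsilon$.

**Number of queries.** We have $W_j\le2^{j-J+1}a/\varepsilon$ and $\Lambda_j\le\log(12d/\delta)+J-j$. The quantity rounded up in $n_j$ is at least one. So the number of queries is at most
$$3\sum_{j<J}n_j=O\Big(\frac{d^2D^2}{\gamma^2\varepsilon^2}\sum_{i\ge1}4^{-i}\big(\log(12d/\delta)+i\big)\Big)=O\Big(\frac{d^2D^2\log(d/\delta)}{\gamma^2\varepsilon^2}\Big).$$
Finally, $D=O(d\log d)$ and $d/\gamma^2=\min\{d,2\log(16D/\iota)\}=O(\min\{d,\log(d/\varepsilon)\})$. ∎

### Proof of Theorem 3

**Estimating a gap.** Given $z\in K$, consider the convex–concave payoff $f_z(x,y)=\frac12f(x,z_y)+\frac12f(z_x,y)$. Two queries to $f$ simulate one query to $f_z$. The gap of a point $u$ for $f_z$ equals $\frac12(\operatorname{gap}(z)-\Phi(z,u))$.

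Run Certified-Newton on $f_z$ with accuracy $\varepsilon'/4$ and confidence $\delta'/2$, and call its output $u$. Then estimate $\Phi(z,u)$ to within $\varepsilon'/2$ by averaging $O(\log(2/\delta')/\varepsilon'^2)$ queries. This estimates $\operatorname{gap}(z)$ to within $\varepsilon'$ with probability $1-\delta'$, at the cost in Theorem 2 up to a constant factor.

**Proof of (i).** Let $\varepsilon_i=2^i\varepsilon$ and $\pi_i=4^{-i-1}$. Use the indices $i\ge0$ with $\varepsilon_i<1$.

1. Compute $z_i$ by Certified-Newton with accuracy $\varepsilon_i$ and confidence $\pi_i$.
2. For each index $k\ge i$, estimate $\operatorname{gap}(z_i)$ with accuracy $\varepsilon_k$ and confidence $\pi_k$.
3. Accept $z_i$ if its estimate at every scale $k\ge i$ is at most $2\varepsilon_k$.
4. Return the accepted point of smallest index, or any point if none is accepted.

Scale $k$ involves $k+2$ runs. Each costs $O((k+1)4^{-k})$ times the claimed bound, so the total cost is as claimed.

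Fix $k$. With probability at least $1-(k+3)\pi_k$, we have $\operatorname{gap}(z_k)\le\varepsilon_k$, all estimates for $z_k$ are accurate, and all estimates at scale $k$ are accurate. On this event $z_k$ is accepted, so the output has index at most $k$. The output has then passed the test at scale $k$, and its gap is at most $3\varepsilon_k$. Since gaps never exceed one,
$$\mathbb E\operatorname{gap}\le3\varepsilon+\sum_{k\ge0}3\varepsilon_k(k+3)\pi_k=9\varepsilon.$$
Replacing $\varepsilon$ by $\varepsilon/9$ proves (i).

**Proof of (ii).** Let $l$ be an affine function mapping $\mathcal X$ onto $[0,1]$, and let $f_\pm(x,y)=\frac12\pm3\varepsilon(l(x)-\frac12)$. At every point, the gaps for $f_+$ and $f_-$ sum to $3\varepsilon$. So no point has gap at most $\varepsilon$ for both.

The Kullback–Leibler divergence between the two laws of the transcript is at most $9n\varepsilon^2/2$. The Bretagnolle–Huber inequality states that $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ for every event $E$ (Lattimore and Szepesvári, 2020, Theorem 14.2). So for one of the two payoffs, the gap exceeds $\varepsilon$ with probability at least $\frac14e^{-9n\varepsilon^2/2}$. This gives the first claim. Taking $\varepsilon=1/(3\sqrt n)$ gives the second. ∎
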